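\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}^1_X}
\newcommand{\D}{\mathbb{D}_{\Phi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\opt}{\mathsf{cost}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{argmin}

\title{A flow entropy for MTS on general metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebrahimnejad and Lee (2021) showed that mirror descent, with an entropic regularizer built directly from an $n$-point metric space, solves metrical task systems (MTS) with competitive ratio $1$ for service costs and $O((\log n)^2)$ for movement costs. We give a short proof of this result using a different regularizer: the least length-weighted entropy of a flow that carries the uniform distribution to the current one in the complete graph. The proof uses no trees, nets, random partitions, or decomposition into scales. Each of the two logarithms comes from conservation of flow across one family of cuts.
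\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Fix a metric space $(X,d)$ with $n\geq 2$ points and a starting point $\rho_0\in X$. In the Metrical Task Systems (MTS) problem of \cite{BLS92}, cost functions $c_1,c_2,\ldots:X\to\R_+$ are revealed one at a time, and an online algorithm answers $c_t$ by moving to a point $\rho_t\in X$. Its \emph{service cost} and \emph{movement cost} on the sequence $c$ are
\[
 \mathsf{serv}(c):=\sum_{t\geq1}c_t(\rho_t),
 \qquad
 \mathsf{move}(c):=\sum_{t\geq1}d(\rho_{t-1},\rho_t).
\]
Write $\opt(c)$ for the infimum of their sum over all trajectories from $\rho_0$. A randomized algorithm is \emph{$\alpha$-competitive for service costs and $\alpha'$-competitive for movement costs} if
\[
 \mathbb{E}[\mathsf{serv}(c)]\leq\alpha\,\opt(c)+\beta,
 \qquad
 \mathbb{E}[\mathsf{move}(c)]\leq\alpha'\,\opt(c)+\beta
\]
for every fixed sequence $c$, with $\beta$ independent of $c$. Its overall competitive ratio is then at most $\alpha+\alpha'$. All costs are nonnegative, so it is enough to consider finite sequences $c_1,\ldots,c_T$.

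The first polylogarithmic ratio for general metrics appeared in \cite{BBBT97} and was improved in \cite{FM03}. Bubeck, Cohen, Lee, and Lee \cite{BCLL19} reached $O((\log n)^2)$, and Coester and Lee \cite{CL19} obtained the same bound with $\alpha=1$. There are spaces on which this order cannot be improved \cite{BCR23}. All of these algorithms begin with a random embedding of $X$ into an ultrametric \cite{Bar96,FRT04}. The recent $O((\log k)^2)$ bound for the $k$-server problem \cite{OAI26} likewise passes through partitions and an allocation problem on a tree.

\paragraph{Mirror descent without an embedding.}
Let $\Delta_X$ be the simplex of probability distributions on $X$, and let $\W$ be the $L^1$ transportation distance. Suppose that $\mu_t\in\Delta_X$ is chosen deterministically from $c_1,\ldots,c_t$. Coupling consecutive distributions optimally gives a randomized algorithm whose expected costs at time $t$ are $\ip{c_t}{\mu_t}$ and $\W(\mu_{t-1},\mu_t)$. Mirror descent chooses these distributions by means of a convex regularizer. Its use in competitive analysis was developed in \cite{ABBS10,BCN14,BCLLM18}.

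Bubeck asked whether this method can achieve a polylogarithmic ratio directly on a general metric space. Ebrahimnejad and Lee \cite{EL21} proved that it can, with $\alpha=1$ and $\alpha'=O((\log n)^2)$. They build a directed acyclic graph (DAG) from greedy nets at all scales, control its distortion with the random partitions of \cite{CKR01}, compress it to logarithmic depth, and extend the conditional entropy analysis of \cite{CL19} to flows in the result.

We keep their idea of regularizing by the entropy of a flow, but let the flow use every pair of points. The triangle inequality then forces the optimal flow to behave as though the graph had logarithmic depth (Lemma~\ref{lem:cone}). This gives the main result of \cite{EL21}, with explicit constants, while bypassing its intermediate statements about DAGs. The algorithm remembers only its current distribution and takes one mirror descent step per cost function, however large the costs are. We do not recover the sharper $O(\log n)$ bound that \cite{BCLL19,CL19} prove for ultrametrics.

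Several ingredients are borrowed. Shifted entropies are standard in this area, and the shift $1/n^2$ is used for weighted stars in \cite{BCLL19}. Charging only one direction of movement, and amortizing it with an auxiliary function, follows \cite{BCLLM18,BCLL19}; our $\Psi$ takes the place of their weighted depth. The description of transport by flows goes back to Beckmann \cite{Bec52}. Flows that are exponential in the slopes of a potential arise in the soft-max method for transshipment \cite{BFKL21}. Apart from textbook convexity and Kantorovich duality, everything we use is proved below.

\section{The noisy flow entropy}

Let $\pi$ be the uniform distribution on $X$. Logarithms are natural, $a_+:=\max(a,0)$, and
\[
 \delta:=1/n^2,\qquad \kappa:=\log(1+n^2).
\]

\paragraph{Flows in the complete graph.}
An \emph{arc} $uv$ is an ordered pair of distinct points of $X$; sums involving arcs always omit the diagonal. A \emph{flow} $F$ assigns a number $F_{uv}\geq0$ to every arc. Its net outflow at $v$ is
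\[
 \dv F(v):=\sum_y F_{vy}-\sum_z F_{zv}.
\]
For every $w\in\R^X$, summation by parts gives
\begin{equation}\label{eq:parts}
 \ip{w}{\dv F}=\sum_{uv}F_{uv}\,\bigl(w(u)-w(v)\bigr).
\end{equation}

\paragraph{The regularizer.}
Define the entropy of a flow by
\[
 \cE(F):=\sum_{uv}d(u,v)\,\phi(F_{uv}),
 \qquad
 \phi(a):=\frac1\kappa\Bigl[(a+\delta)\log\Bigl(1+\frac a\delta\Bigr)-a\Bigr].
\]
On the affine hull $H:=\{\nu\in\R^X:\sum_v\nu(v)=1\}$ of the simplex, put
\begin{equation}\label{eq:Phi}
 \Phi(\nu):=\min\bigl\{\cE(F): F\text{ is a flow with }\pi-\dv F=\nu\bigr\}.
\end{equation}
Such flows exist because the graph is complete. On $\R_+$, the function $\phi$ is strictly convex and increases from $0$ to $\infty$. Hence the minimum is attained by a unique flow, $\Phi$ is strictly convex, and $\Phi\geq\Phi(\pi)=0$. Lemma~\ref{lem:dual} will show that $\Phi$ is differentiable on $H$.

\subsection{Mirror descent dynamics}

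Let $\D(\nu\,\|\,\mu):=\Phi(\nu)-\Phi(\mu)-\ip{\nabla\Phi(\mu)}{\nu-\mu}$ be the Bregman divergence of $\Phi$. The algorithm is
\begin{equation}\label{eq:md}
 \mu_0:=\pi,\qquad
 \mu_t:=\argmin_{\nu\in\Delta_X}\ \bigl\{\D(\nu\,\|\,\mu_{t-1})+\ip{c_t}{\nu}\bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $n$-point metric space and all costs $c_1,\ldots,c_T\in\R_+^X$, the iterates \eqref{eq:md} satisfy
\begin{align*}
 \sum_{t=1}^T\ip{c_t}{\mu_t}&\leq\opt(c)+\diam(X),\\
 \sum_{t=1}^T\W(\mu_{t-1},\mu_t)&\leq(4\kappa^2+2\kappa)\bigl(\opt(c)+\diam(X)\bigr).
\end{align*}
\end{theorem}

The initial move from $\rho_0$ to $\pi$ costs at most $\diam(X)$. Thus the algorithm is $1$-competitive for service costs and $O((\log n)^2)$-competitive for movement costs.

\subsection{Feasible potentials}

The analysis takes place in dual coordinates. Define
\[
 f(s):=\delta\,(e^{\kappa s}-1)_+,\qquad s\in\R.
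\]
On $\R_+$ this is the inverse of $\phi'$, and $\kappa$ was chosen so that $f(1)=1$. A \emph{potential} $w\in\R^X$ determines slopes, a flow that runs downhill, and a point of $H$:
\[
 s_{uv}:=\frac{w(u)-w(v)}{d(u,v)},\qquad
 F^w_{uv}:=f(s_{uv}),\qquad
 \mu^w:=\pi-\dv F^w.
\]
Call $w$ \emph{feasible} if $\mu^w\in\Delta_X$, that is, if $\dv F^w(v)\leq1/n$ for every $v$.

We will amortize the movement cost with the continuously differentiable function
\[
 \Psi(w):=\sum_{uv}d(u,v)\int_0^{s_{uv}}(1-r)f(r)\,dr.
\]
Note that $\Psi(0)=0$, and that $\Psi(w)\geq0$ whenever $w$ is $1$-Lipschitz. Its derivative with respect to $w(v)$ is
\begin{equation}\label{eq:dPsi}
 \partial_v\Psi(w)=\sum_y(1-s_{vy})F^w_{vy}-\sum_z(1-s_{zv})F^w_{zv}.
\end{equation}

The next theorem contains all the geometry we need. It is proved in Section~\ref{sec:geometry}, and Section~\ref{sec:analysis} deduces Theorem~\ref{thm:main} from it.

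\begin{theorem}\label{thm:geometry}
Every feasible potential $w$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:outflow}
 \sum_yF^w_{vy}\leq\kappa\Bigl(\frac2n-\partial_v\Psi(w)\Bigr)
 \qquad\text{for all }v\in X.
\end{equation}
\end{theorem}

To interpret \eqref{eq:outflow}, sum it over $v$. The derivatives cancel, leaving $\sum_{uv}F^w_{uv}\leq2\kappa$. So the mass crosses $O(\log n)$ arcs on average on its way from $\pi$ to $\mu^w$. This replaces the depth bounds of \cite{EL21}.

\section{Geometry of feasible potentials on \texorpdfstring{$(X,d)$}{(X,d)}}
\label{sec:geometry}

Fix a feasible potential $w$ and write $F:=F^w$. Summing the inequality $\dv F\leq1/n$ over a set $S\subseteq X$ gives
\begin{equation}\label{eq:cut}
 \sum_{u\in S}\sum_{y\notin S}F_{uy}\leq\frac{|S|}{n}+\sum_{u\in S}\sum_{z\notin S}F_{zu}.
\end{equation}
We apply this to two families of sets.

\subsection{Level sets}

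\begin{lemma}\label{lem:lip}
The potential $w$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
Suppose that $w(u)>w(v)$, and take $S:=\{x:w(x)\geq w(u)\}$. The arc $uv$ leaves $S$, and no flow enters $S$. By \eqref{eq:cut}, $f(s_{uv})\leq1=f(1)$, so $s_{uv}\leq1$.
\end{proof}

\subsection{Cones}

Consider the points that lie above $v$ at slope at least $r$. Each of them sends flow to every point that $v$ sends flow to, and none of them receives more from outside this set than $v$ does. Making this quantitative turns \eqref{eq:cut} into an inequality about $v$ alone.

\begin{lemma}\label{lem:cone}
For every $v\in X$ and $r>0$,
\begin{equation}\label{eq:cone}
 \sum_y f\bigl(\min(r,s_{vy})\bigr)\leq\frac1n+\sum_{z\,:\,s_{zv}<r}F_{zv}.
\end{equation}
\end{lemma}

\begin{proof}
Take
\[
 S:=\{u\in X: w(u)-w(v)\geq r\,d(u,v)\}.
\]
This set contains $v$, and its complement is $\{z\neq v:s_{zv}<r\}$. Fix any $u\in S$.

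First let $y$ satisfy $s_{vy}>0$; the other points contribute nothing to the left side of \eqref{eq:cone}. Then $y\notin S$, and the triangle inequality gives
\[
 w(u)-w(y)\geq r\,d(u,v)+s_{vy}\,d(v,y)\geq\min(r,s_{vy})\,d(u,y).
\]
Therefore $F_{uy}\geq f(\min(r,s_{vy}))$.

Next let $z\notin S$, and put $\sigma:=(s_{zv})_+\in[0,r)$. The triangle inequality now gives
\[
 w(z)-w(u)\leq\sigma\,d(z,v)-r\,d(u,v)
 \leq\sigma\bigl(d(z,v)-d(u,v)\bigr)\leq\sigma\,d(z,u).
\]
Therefore $F_{zu}\leq f(\sigma)=F_{zv}$.

Neither bound depends on $u$. Substitute both into \eqref{eq:cut} and divide by $|S|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Lemma~\ref{lem:lip} gives the first assertion, so all slopes are at most $1$. For $s\in[0,1]$ we have $\int_0^sf(r)\,dr=f(s)/\kappa-\delta s$, and hence
\[
 \int_0^1f\bigl(\min(r,s)\bigr)\,dr\geq\frac{f(s)}\kappa-\delta+(1-s)f(s).
\]
This also holds for $s<0$, where it reads $0\geq-\delta$. Integrating \eqref{eq:cone} over $r\in(0,1)$ thus yields
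\[
 \frac1\kappa\sum_yF_{vy}-n\delta+\sum_y(1-s_{vy})F_{vy}
 \leq\frac1n+\sum_z(1-s_{zv})F_{zv}.
\]
By \eqref{eq:dPsi} and $n\delta=1/n$, this is \eqref{eq:outflow}.
\end{proof}

\section{Algorithm and competitive analysis}
\label{sec:analysis}

\subsection{The algorithm in dual coordinates}

The classical work function is updated by adding $c_t$ and passing to the largest $1$-Lipschitz function below the sum. We show that \eqref{eq:md} is the same rule with ``feasible'' in place of ``$1$-Lipschitz.''

\begin{lemma}\label{lem:dual}
For every $w\in\R^X$, the point $\mu^w$ minimizes $\Phi(\nu)+\ip{w}{\nu}$ over $\nu\in H$. Moreover, $\Phi$ is differentiable on $H$, and $\nabla\Phi(\mu^w)=-w$ up to an additive constant.
\end{lemma}

\begin{proof}
By \eqref{eq:parts}, every flow $F$ satisfies
\[
 \cE(F)+\ip{w}{\pi-\dv F}
 =\ip{w}{\pi}+\sum_{uv}d(u,v)\bigl(\phi(F_{uv})-s_{uv}F_{uv}\bigr).
\]
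The unique minimizer of $\phi(a)-sa$ over $a\geq0$ is $f(s)$, so $F^w$ is the unique flow minimizing this expression. It follows that $\mu^w$ is the unique minimizer of $\Phi+\ip{w}{\cdot}$ on $H$, and that $F^w$ is its optimal flow in \eqref{eq:Phi}.

Thus $-w$ is a subgradient of $\Phi$ at $\nu$ exactly when $\nu=\mu^w$. In that case $\nu$ determines $F^w$, which determines every $(w(u)-w(v))_+$, and hence $w$ up to a constant. So the finite convex function $\Phi$ has exactly one subgradient along $H$ at each point. Such a function is differentiable \cite[Thm.~25.1]{Roc70}.
\end{proof}

The next lemma is a finite version of Perron's method for obstacle problems. Inequalities between functions are pointwise.

\begin{lemma}\label{lem:obstacle}
For every $g\in\R^X$ there is a largest feasible potential $\Pi(g)\leq g$. It has the following properties.
\begin{enumerate}
 \item[(a)] $\Pi(g)=g$ on the support of $\mu^{\Pi(g)}$.
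 \item[(b)] If $g\leq g'\leq g+a$ for a constant $a$, then $\Pi(g)\leq\Pi(g')\leq\Pi(g)+a$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity
\begin{equation}\label{eq:monotone}
 \mu^w(v)=\frac1n+\sum_u\bigl(f(s_{uv})-f(-s_{uv})\bigr)
\end{equation}
is a continuous, nondecreasing function of the differences $w(u)-w(v)$. So the feasible set is closed and invariant under adding constants, and it contains $0$. It is also closed under pointwise maxima: if $w,w'$ are feasible and, say, $w(v)\geq w'(v)$, then $\mu^{\max(w,w')}(v)\geq\mu^w(v)\geq0$.

The feasible potentials between the constant $\min g$ and $g$ form a nonempty compact set. Choose $w$ in this set with the largest sum of coordinates. For any feasible $w'\leq g$, the set also contains $\max(w,w')$, which forces $w'\leq w$. Thus $\Pi(g):=w$ is as required.

If $\mu^w(v)>0$ and $w(v)<g(v)$, raise $w(v)$ slightly. The mass at $v$ stays positive, and by \eqref{eq:monotone} no other mass decreases. This contradicts maximality and proves (a). For (b), note that $\Pi(g)$ is feasible and lies below $g'$, while $\Pi(g')-a$ is feasible and lies below $g$.
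\end{proof}

Define feasible potentials by
\[
 w_0:=0,\qquad w_t:=\Pi(w_{t-1}+c_t).
\]

\begin{lemma}\label{lem:same}
The iterates \eqref{eq:md} satisfy $\mu_t=\mu^{w_t}$ for $t=0,1,\ldots,T$.
\end{lemma}

\begin{proof}
Both sides equal $\pi$ when $t=0$. If the claim holds for $t-1$, then by Lemma~\ref{lem:dual} the objective in \eqref{eq:md} equals, up to a constant,
\[
 \bigl[\Phi(\nu)+\ip{w_t}{\nu}\bigr]+\ip{w_{t-1}+c_t-w_t}{\nu}.
\]
The point $\mu^{w_t}\in\Delta_X$ minimizes the first term by Lemma~\ref{lem:dual}. The second term is nonnegative on $\Delta_X$ and vanishes at $\mu^{w_t}$ by Lemma~\ref{lem:obstacle}(a). The minimizer is unique by strict convexity.
\end{proof}

Both costs of the algorithm are controlled by the average of the final potential.

\begin{lemma}\label{lem:service}
The service cost satisfies $\sum_{t=1}^T\ip{c_t}{\mu_t}\leq\ip{w_T}{\pi}$.
\end{lemma}

\begin{lemma}\label{lem:movement}
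The movement cost satisfies $\sum_{t=1}^T\W(\mu_{t-1},\mu_t)\leq(4\kappa^2+2\kappa)\ip{w_T}{\pi}$.
\end{lemma}

Before proving these two lemmas, we use them to finish the argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_0,x_1,\ldots,x_T$ be an optimal offline trajectory. Since $w_{t-1}$ is $1$-Lipschitz,
\[
 w_t(x_t)\leq w_{t-1}(x_t)+c_t(x_t)\leq w_{t-1}(x_{t-1})+d(x_{t-1},x_t)+c_t(x_t).
\]
Summing over $t$ gives $w_T(x_T)\leq\opt(c)$. As $w_T$ is also $1$-Lipschitz, $\ip{w_T}{\pi}\leq\opt(c)+\diam(X)$. Now apply Lemmas~\ref{lem:service} and~\ref{lem:movement}.
\end{proof}

\subsection{Bounding the service cost}

\begin{proof}[Proof of Lemma~\ref{lem:service}]
Let $G(w):=\min_{\nu\in H}\{\Phi(\nu)+\ip{w}{\nu}\}$. Then $G(0)=0$, and taking $\nu=\pi$ shows that $G(w)\leq\ip{w}{\pi}$. By Lemmas~\ref{lem:dual} and~\ref{lem:same},
\[
 G(w_t)=\Phi(\mu_t)+\ip{w_t}{\mu_t},
 \qquad
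 G(w_{t-1})\leq\Phi(\mu_t)+\ip{w_{t-1}}{\mu_t}.
\]
Together with Lemma~\ref{lem:obstacle}(a), this gives
\[
 \ip{c_t}{\mu_t}=\ip{w_t-w_{t-1}}{\mu_t}\leq G(w_t)-G(w_{t-1}).
\]
The right sides sum to $G(w_T)\leq\ip{w_T}{\pi}$.
\end{proof}

\subsection{Bounding the movement cost}

\begin{proof}[Proof of Lemma~\ref{lem:movement}]
Extend the potentials to real times by
\[
 w_{j-1+\tau}:=\Pi(w_{j-1}+\tau c_j),\qquad j=1,\ldots,T,\quad \tau\in[0,1].
\]
This agrees with the earlier definition at integer times, because $\Pi$ fixes feasible potentials. By Lemma~\ref{lem:obstacle}(b), the path $t\mapsto w_t$ is Lipschitz and nondecreasing in every coordinate. The flow $F(t):=F^{w_t}$ is therefore Lipschitz on $[0,T]$ as well. A dot will denote the time derivative, which exists almost everywhere.

Kantorovich duality states that $\W(\mu,\nu)$ is the maximum of $\ip{g}{\mu-\nu}$ over $1$-Lipschitz functions $g$. With \eqref{eq:parts}, it gives $\W(\mu_{j-1},\mu_j)\leq\sum_{uv}d(u,v)\,|F_{uv}(j)-F_{uv}(j-1)|$. Each $F_{uv}$ starts at $0$ and stays nonnegative, so its total variation is at most twice its total increase. Hence
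\begin{equation}\label{eq:increase}
 \sum_{j=1}^T\W(\mu_{j-1},\mu_j)\leq2\int_0^T\sum_{uv}d(u,v)\,(\dot F_{uv})_+\,dt.
\end{equation}

Both one-sided derivatives of $f$ at $s$ lie in $[0,\kappa(f(s)+\delta)]$. Since $\dot w_t\geq0$, for almost every $t$ we have
\[
 d(u,v)\,(\dot F_{uv})_+
 \leq\kappa(F_{uv}+\delta)\bigl(\dot w_t(u)-\dot w_t(v)\bigr)_+
 \leq\kappa(F_{uv}+\delta)\,\dot w_t(u).
\]
Sum over the arcs and apply \eqref{eq:outflow} to the feasible potential $w_t$:
\begin{align*}
 \sum_{uv}d(u,v)\,(\dot F_{uv})_+
 &\leq\kappa\sum_u\dot w_t(u)\Bigl(\frac1n+\sum_vF_{uv}\Bigr)\\
 &\leq\kappa\sum_u\dot w_t(u)\Bigl(\frac{2\kappa+1}{n}-\kappa\,\partial_u\Psi(w_t)\Bigr)\\
 &=\frac{d}{dt}\Bigl[(2\kappa^2+\kappa)\ip{w_t}{\pi}-\kappa^2\,\Psi(w_t)\Bigr].
\end{align*}
The bracket vanishes at $t=0$, and $\Psi(w_T)\geq0$ because $w_T$ is $1$-Lipschitz. So the right side of \eqref{eq:increase} is at most $(4\kappa^2+2\kappa)\ip{w_T}{\pi}$.
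\end{proof}

\end{document}
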